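# How Many Attention Heads Does It Take to Stop the Cluster Attack?

Claude

*Autonomous unpublished manuscript*

## Abstract

LLaMa-2 recognizes the first token of a sequence with one attention layer followed by a linear test, and turns that token into an attention sink. Yona et al. (2025) fooled this circuit without repeating any token, in what they call the cluster attack. We ask whether some choice of weights avoids the attack, and at what cost. Consider a circuit with $H$ heads and $V$ tokens that accepts true first tokens with margin $\gamma$. We prove that it also accepts every position of some list of about $V\gamma^{-1}e^{-HR(\gamma)}$ distinct tokens, where $R$ is an explicit function. The bound holds for every width and attention pattern, and softmax attention attains it. Attacks of length polynomial in $V$ therefore disappear at a sharp threshold of $\ln V/R(\gamma)$ heads. We also determine the leading constant for few heads, the largest margin compatible with having no attack, and the exact exponent for attention-only stacks of any depth.

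## 1 Introduction

Language models direct much of their attention to the first position, which is called an attention sink (Xiao et al., 2024). Yona et al. (2025) traced how LLaMa-2 finds this position. Its first attention layer makes first tokens linearly separable from later ones, and MLP neurons amplify the tokens marked as first. A long run of one token is marked by mistake.

The same study found a second failure. The vocabulary splits into clusters attached to individual heads, and different tokens from one cluster also receive the mark. This is more surprising. Attention cannot distinguish one copy of a value vector from an average of many copies, but distinct tokens have distinct vectors, and the model has thousands of dimensions in which to compare them.

Is the cluster attack an accident of training, or does every circuit of this kind admit one?

We show that the answer depends on the number of heads and the margin, and that extra width does not help. A linear test sees each head through a single number, so it sees each token as a point in $\mathbb R^H$. Clusters turn out to be the sets of points that fit inside a certain simplex. Designing the best circuit then becomes a geometric problem, which we solve.

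We obtain three groups of results:

1. **A sharp law for the attack.** We determine the longest attack on the best circuit, up to a factor $e^{O(\sqrt H)}$ and an additive $O(H\log V)$, uniformly in the margin. For fixed $H$ we find the leading constant at small margins (Section 4.2).
2. **The effect of depth.** A stack of $L$ single-head layers has the same exponent as $2^L-1$ parallel heads (Section 4.3).
3. **The limits of mitigation.** With bounded logits, the attack survives any fixed prefix. For large vocabularies, it can be removed completely below margin $1/\sqrt3$, and no number of heads removes it above that margin (Section 5).

## 2 Related Work

### 2.1 First-Token Detection

Sinks form on arbitrary first tokens, and not only on the beginning-of-sequence (BoS) token (Gu et al., 2025). Peng et al. (2026) describe a circuit in which MLPs detect the unmixed attention output of the first position. Kiya et al. (2026) also study the role of unmixed values. Ran-Milo (2026) proves that certain tasks require sinks. These works concern how and why sinks arise, whereas we bound how reliably they can be confined to the first position.

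### 2.2 Repeated Tokens and Head Counts

Building on Barbero et al. (2024) and Veličković et al. (2024), Yona et al. (2025) give a convergence theorem for one repeated token. Their evidence for the cluster attack consists of examples. We know of no earlier upper or lower bound on its length.

Rajaraman et al. (2026) prove head-count hierarchies for Boolean functions in one attention layer. The failure of a single head in our problem is a version of the familiar XOR obstruction. Beyond one head, our question is quantitative, since two heads stop every attack if the margin may be arbitrarily small.

### 2.3 Codes and Coverings

For binary values and two-token prompts, our problem is related to antichains (Sperner, 1928) and unidirectional error codes (Bose and Rao, 1982). We borrow the averaging argument of Plotkin (1960), random coding for lists (Elias, 1957), and covering by random translates (Rogers and Zong, 1997). Our exponent is a rate–distortion quantity for one-sided errors, which Verdú (1996) studied for exponential sources. Here the source must be optimized under a variance constraint, and the optimizer is a truncated Gaussian with an atom. The expansion of a deep model into paths is due to Elhage et al. (2021).

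## 3 Preliminaries

### 3.1 Detectors

The vocabulary has $V$ tokens. A *detector* is a causal attention layer with $H$ heads followed by an affine test. It gives position $n$ the score

$$
s(x_1,\dots,x_n)=a(x_n)+\sum_{h=1}^H\sum_{j\le n}\alpha^h_{nj}\,\langle g_h,v_h(x_j)\rangle. \tag{1}
$$

Here $v_h(x)$ is the value vector of token $x$, and $g_h$ is the test direction pulled back through the output matrix of head $h$. The term $a$ contains the residual connection and the bias. Position $n$ is *marked* if its score is nonnegative.

Each $(\alpha^h_{nj})_{j\le n}$ is a probability vector that may depend on $x_1,\dots,x_n$ in any way. This covers rotary position embeddings (RoPE), additive biases, sliding windows, and every temperature. Normalization of the embeddings is absorbed into $v_h$. The sign of a bias-free neuron placed after RMSNorm is also a test of the form (1).

### 3.2 Margins and Attacks

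Concatenate the heads into vectors $g$ and $v(x)$. Let the smallest ball containing all $v(x)$ have centre $o$ and radius $r$, and put $G=r\|g\|$. The detector has *margin* $\gamma>0$ if

$$s(x)\ge\gamma G\qquad\text{for every token }x.$$

Thus a true first token stays marked when the head outputs are perturbed by a fraction $\gamma$ of their radius. If $G=0$, every position is marked, so we assume $G>0$.

A *cluster attack* is a list of distinct tokens in which every position is marked. Let $A(V,H,\gamma)$ be the length of the longest attack, minimized over all detectors with $H$ heads and margin $\gamma$. A single token is always marked, so $A=1$ means that there is no nontrivial attack.

## 4 Geometric Analysis of the Cluster Attack

This section states the results and explains the mechanism. The proofs are in Appendix A.

### 4.1 Clusters Are Simplices

**The test sees one number per head.** Define

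$$
\rho_h=\frac{\|g_h\|}{\|g\|},\qquad c_h(x)=\frac{\langle g_h,v_h(x)-o_h\rangle}{r\|g_h\|},
$$

with $c_h=0$ if $g_h=0$. Then $\rho$ is a nonnegative unit vector, and the *code* $c(x)$ lies in the unit ball of $\mathbb R^H$. An average is at least the smallest number being averaged, so

$$
s(x_1,\dots,x_n)\ge s(x_n)-G\,D(x_1,\dots,x_n), \tag{2}
$$

where

$$
D(x_1,\dots,x_n)=\sum_h\rho_h\Big(c_h(x_n)-\min_{j\le n}c_h(x_j)\Big).
$$

If $D\le\gamma$, no attention pattern can remove the mark.

**Tokens in a common simplex cannot unmark each other.** Put

$$\Delta=\{y\in\mathbb R^H: y\ge0,\ \langle\rho,y\rangle\le\gamma\},$$

where vector inequalities are coordinatewise. If all codes in a prompt lie in one translate $z+\Delta$, then $D\le\gamma$ at every position. The attacker can do better by sorting the tokens, which makes the direction $\rho$ irrelevant (Lemma A.1). With one head, sorting the whole vocabulary gives $A(V,1,\gamma)=V$.

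**This is the only obstruction.** Suppose the codes are orthogonal to $\rho$, so that the heads cancel on a first token. Let each head attend to the smallest value in its context. Then (2) is nearly an equality, and every attack lies in a simplex (Lemma A.2).

### 4.2 The Length of the Attack

Define

$$
\Psi(t)=\int_{-\infty}^t(t-u)e^{-u^2/2}\,du,\qquad
R(\gamma)=\max_{t\ge0}\Big\{\ln\Psi(t)-\frac{\gamma^2t^2}{2}\Big\}.
$$

For example, $R(1)\approx0.52$. As $\gamma\to0$, we have $R(\gamma)=\ln(1/\gamma)+\frac12\ln(2\pi/e)+o(1)$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $V,H\ge1$ and $0<\gamma\le1$,*

$$
\frac V\gamma\,e^{-HR(\gamma)-C\sqrt H}\;\le\;A(V,H,\gamma)\;\le\;\frac V\gamma\,e^{-HR(\gamma)+C\sqrt H}+H\ln(eV).
$$

*The upper bound is attained by a softmax layer with embedding dimension $H+3$ and two-dimensional heads, using any sufficiently small RoPE frequency.*

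In particular, fix $\gamma$ and $\lambda>0$, and let $V\to\infty$ with $H\sim\lambda\ln V/R(\gamma)$. Then

$$A(V,H,\gamma)=V^{\max(1-\lambda,\,0)+o(1)}.$$

For $\lambda<1$, every detector admits an attack of polynomial length. For $\lambda>1$, some detector limits all attacks to $O(\log^2V)$ tokens.

A learned circuit may involve only a few heads, and in that regime we can identify the constant. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

**Theorem 4.2.** *Let $H\ge2$, $d=H-1$ and $\kappa_H=H^{H/2}/(d!\,\omega_d)$. For all $V\ge2$ and $\gamma>0$,*

$$
\frac{V}{(\kappa_H\gamma^d)^{-1}+(1+\sqrt d/\gamma)^d-(\sqrt d/\gamma)^d}
\;\le\;A(V,H,\gamma)\;\le\;\kappa_H\gamma^dV+H+\sqrt{HV\ln V}.
$$

For fixed $H$ and $V\to\infty$, the attack therefore contains a fraction $(\kappa_H+O_H(\gamma))\gamma^{H-1}$ of the vocabulary.

### 4.3 Stacking Layers

Consider an attention-only model without normalization, with $H_\ell\ge1$ heads in layer $\ell$. Each layer updates the residual stream by

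$$z_n\leftarrow z_n+\sum_h\sum_{j\le n}\alpha^h_{nj}M_hz_j,$$

and an affine test follows the last layer. We require the embeddings and the test direction to have norm at most one, and each $M_h$ to have operator norm at most one. Margin $\gamma$ now means $s(x)\ge\gamma$ for all $x$. The width is unrestricted.

**Theorem 4.3.** *Let $P=\prod_\ell(1+H_\ell)-1$. For $0<\gamma\le1$, the longest attack on the best such model has length*

$$\Theta\big(1+V\gamma^{P-1}\big),$$

*with constants depending only on the head counts. The upper bound is attained with softmax attention.*

Five parallel heads give the exponent $4$, while the same five heads in series give $30$. Each path through the layers counts as a full head.

### 4.4 Findings

Table 1 evaluates Theorems 4.2 and 5.2 at the vocabulary size of LLaMa-2. The margin is illustrative and was not measured.

**Table 1.** Longest attack on the best one-layer detector, for $V=32{,}000$ and $\gamma=1/5$.

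| Heads | 1 | 2 | 3 | 4 | 32 |
|---|---|---|---|---|---|
| $A(V,H,\gamma)$ | 32,000 | ≥ 5,334 | ≥ 706 | ≥ 72 | 1 |

## 5 Attack and Mitigation

### 5.1 Extending the Attack Past a Prefix

In deployment, the attacker's text follows a BoS token and perhaps a system prompt. When the logits are bounded, as they are with RoPE, this only delays the attack.

**Corollary 5.1.** *Consider a softmax detector with margin $\gamma$ in which logits in the same row differ by at most $\Lambda$. For every $0<\gamma'<\gamma$, there is a set $X$ of at least $Ve^{-HR(\gamma')-C\sqrt H}$ tokens with the following property. After any prefix of $k$ tokens, every text over $X$ has its $n$-th token marked whenever*

$$n\ge\frac{2ke^\Lambda}{\gamma-\gamma'}.$$

The text may be uniformly random over $X$. Its entropy per token is then within $HR(\gamma')+C\sqrt H$ of the maximum $\ln V$, so it need not look repetitive.

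### 5.2 Two Designs That Cannot Work

The mechanism reported by Yona et al. suggests two idealized designs. Both fail at every margin.

**Heads that only prefer other tokens.** Suppose the attention weights on a prompt $(y,x)$ with $y\ne x$ do not depend on the two tokens. Then (1) gives $s(y,x)+s(x,y)=s(x)+s(y)\ge0$. Every pair of tokens is an attack in one of its two orders.

**One head per token.** Suppose that, when $x$ is the current token, all heads except one head $h(x)$ attend only to the current position. List the tokens with $h(x)=h$ by decreasing $c_h$. Every position then scores at least $s(x_n)$. Each head's whole cluster is an attack, and some cluster has at least $V/H$ tokens. The exponential decay in Theorem 4.1 thus requires heads to cooperate on the same token.

### 5.3 Removing the Attack

**Theorem 5.2.** *Let $V\ge2$.*

1. *There exists $H$ with $A(V,H,\gamma)=1$ if and only if $\gamma<\sqrt{\dfrac{V+1}{3(V-1)}}$.*
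2. *For fixed $\gamma<1/\sqrt3$, it suffices to take $H=O(\log V)$.*
3. *If $V\le36{,}518$ and $\gamma<1/4$, then $A(V,32,\gamma)=1$.*

LLaMa-2-7B has 32 heads per layer and 32,000 tokens. By part 3, a layer with those counts can be immune to the cluster attack at a constant margin, if all of its heads take part.

## 6 Limitations

Our theorems concern the first-token mark. The later steps, from mark to sink and from sink to divergent output, are empirical findings of Yona et al., and we ran no experiments. The lower bounds assume an affine test that accepts every token in first position. They do not cover a model that recognizes only BoS, or a nonlinear circuit such as that of Peng et al. The constructions choose the embeddings freely and use large logits, so they are not patches for a trained model.

## 7 Discussion and Future Work

A linear first-token detector is a code for the vocabulary with one coordinate per head, and a cluster attack is a list of codewords that the detector cannot tell apart. With few heads and a fixed margin, long attacks exist for all weights. With the full head count of LLaMa-2, they can be avoided.

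This leaves a question about training: why does it produce clusters tied to single heads, when codes spread across heads are exponentially better? The codes $c(x)$ can be read directly from the weights, so their geometry could be tracked during training. It would also be useful to find the corresponding law for a test computed by a small MLP.

## A Proofs

Throughout, $\bar c(x)=c(x)-\langle\rho,c(x)\rangle\rho$ is the projection of a code onto $\rho^\perp$. Constants in $O(\sqrt H)$ are absolute. The function $\Psi$ is increasing, and it is log-concave because it is a convolution of two log-concave functions.

### A.1 Reduction to Simplices

**Lemma A.1.** *Suppose that, for every $x\in X$, the line $c(x)+\mathbb R\rho$ meets $z+\Delta$. Then $X$ can be ordered so that every prefix has $D\le\gamma$. This ordering is an attack.*

*Proof.* Write $c(x)=z+y(x)+\eta_x\rho$ with $y(x)\in\Delta$, and order $X$ by decreasing $\eta_x$. For $j\le n$ we have $c(x_j)\ge z+\eta_{x_n}\rho$. Hence $D(x_1,\dots,x_n)\le\langle\rho,y(x_n)\rangle\le\gamma$. Apply (2). ∎

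**Lemma A.2.** *Let $\rho=H^{-1/2}(1,\dots,1)$, and assign to the tokens points $c(x)$ in the unit ball of $\rho^\perp$. Suppose no translate of $\Delta$ contains the points of more than $k$ tokens. For every $N$, there is a softmax detector with margin $\gamma$ that, on prompts of length at most $N$, marks no position once more than $k$ distinct tokens have appeared. In particular, $A(V,H,\gamma)\le k$.*

*Proof.* Let $z$ be the coordinatewise minimum of the points in a prompt. Since the points are orthogonal to $\rho$, each of them satisfies $\langle\rho,c(x_j)-z\rangle=-\langle\rho,z\rangle=D$. A prompt with more than $k$ distinct tokens therefore has $D>\gamma$. There are finitely many sets of tokens, so $D\ge\gamma+\varepsilon$ for some $\varepsilon>0$ independent of the prompt.

Embed $x$ as

$$\big(c(x),\sqrt{1-\|c(x)\|^2},1,0\big).$$

These vectors have equal norms, so RMSNorm only rescales them. Give head $h$ the query $(-\beta,0)$, and use $(c_h(x),0)$ as both key and value. With RoPE frequency $\theta$, the logits are $-\beta y_j$, where $y_j=c_h(x_j)\cos((n-j)\theta)$.

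Let head $h$ write $\rho_h$ times its first output coordinate to the last residual coordinate. Let the score be that coordinate plus $\gamma$. Then $s(x)=\gamma$ and $G\le1$, so the detector has margin $\gamma$.

A probability vector on $n$ positions has entropy at most $\ln n$. For softmax weights, this gives $\sum_j\alpha_jy_j\le\min_jy_j+\beta^{-1}\ln n$. Also $|y_j-c_h(x_j)|\le N^2\theta^2/2$. Therefore

$$
s(x_1,\dots,x_n)\le\gamma-D+\sqrt H\big(N^2\theta^2+\beta^{-1}\ln N\big).
$$

For large $\beta$ and small $\theta$, this is negative whenever $D\ge\gamma+\varepsilon$. Taking $N=V$ gives the last claim. ∎

### A.2 A Random Simplex That Covers Every Code

**Lemma A.3.** *For every nonnegative unit vector $\rho$ and every $\gamma>0$, there is a random $z\in\mathbb R^H$ such that*

$$
\Pr[c\in z+\Delta]\ge e^{-HR(\gamma)-O(\sqrt H)}\qquad\text{whenever }\|c\|^2\le1+1/H.
$$

*Proof.* Let $m_0=\lceil30\sqrt H\rceil$. For an integer $1\le m\le m_0$, put $\tau=m\rho/\gamma$. Let $\nu_m$ be the measure on $\mathbb R^H$ with density

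$$\prod_h(\tau_h-\zeta_h)_+\,e^{-\zeta_h^2/2}.$$

Since $\sum_h\rho_h\le\sqrt H$ and $\ln\Psi$ is increasing and concave, its total mass satisfies

$$
\prod_h\Psi(\tau_h)\le\Psi\Big(\frac{m}{\gamma\sqrt H}\Big)^H\le e^{HR(\gamma)+m^2/2}. \tag{3}
$$

Choose $m$ uniformly, draw $\zeta$ from the normalization of $\nu_m$, and set $z=\zeta/m$.

Now fix $c$. For each $m$, write $u=mc$ and $S=\langle\tau,u-\zeta\rangle$. Then $c\in z+\Delta$ exactly when $\zeta\le u$ and $S\le m^2$. We find one $m$ for which this event has enough mass.

*Step 1: change of measure.* The measure $\mathbf 1\{\zeta\le u\}e^{-S}\nu_m$ is a product. Its $h$-th factor has density

$$
e^{-\tau_hu_h}\frac{d}{d\zeta_h}e^{\tau_h\zeta_h-\zeta_h^2/2}\qquad\text{on }\zeta_h\le\min(u_h,\tau_h).
$$

The mass of this factor is $e^{-u_h^2/2}$ if $u_h\le\tau_h$. Otherwise it is $e^{\tau_h^2/2-\tau_hu_h}\ge e^{-u_h^2/2}$. The product therefore has mass at least $e^{-\|u\|^2/2}$.

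Let $Q_m$ be its normalization, and put $\delta_h=(\tau_h-u_h)_+$. Integrating the density shows that, under $Q_m$,

$$\zeta_h=\tau_h-\sqrt{\delta_h^2+2\xi_h},$$

where the $\xi_h$ are independent exponential variables of mean one. Hence

$$
S=\sum_h\tau_h(u_h-\tau_h)_++\sum_hW_h,\qquad
W_h=\frac{2\tau_h\xi_h}{\sqrt{\delta_h^2+2\xi_h}+\delta_h}. \tag{4}
$$

*Step 2: moments.* The quantities $\tau_h,u_h,\delta_h$ are proportional to $m$. For fixed $\xi$, every term of (4) is therefore nondecreasing in $m$, and so is $\mu(m)=\mathbb E_{Q_m}S$.

If $\tau_h\ge2|u_h|$, then $\delta_h\ge\tau_h/2$ and $W_h\le2\xi_h$. Otherwise $W_h\le2|u_h|\sqrt{2\xi_h}$. In both cases $\mathbb EW_h^2\le8+8u_h^2$. As $\|u\|^2\le2m^2$,

$$\operatorname{Var}_{Q_m}S\le\sum_h\mathbb EW_h^2\le8H+16m_0^2\le25m_0^2.$$

Using $\tau_h(u_h-\tau_h)_+\le u_h^2/4$ and Cauchy–Schwarz, we also get

$$\mu(m_0)\le m_0^2/2+5m_0\sqrt H\le m_0^2-10m_0.$$

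*Step 3: choice of scale.* Let $m$ be the least positive integer with $\mu(m)\le m^2-10m_0$. Since $\mu\ge0$, we have $2\le m\le m_0$. By minimality and monotonicity,

$$\mu(m)\ge\mu(m-1)>(m-1)^2-10m_0\ge m^2-12m_0.$$

Chebyshev's inequality gives $m^2-22m_0\le S\le m^2$ with $Q_m$-probability at least $3/4$. Undoing the change of measure yields

$$\nu_m\{\zeta\le u,\ S\le m^2\}\ge\tfrac34\,e^{m^2-22m_0-\|u\|^2/2}.$$

Finally, $\|u\|^2\le m^2+m_0^2/H=m^2+O(1)$. Dividing by the bound (3) and by $m_0$ proves the lemma. ∎

### A.3 A Random Code That Avoids Every Simplex

**Lemma A.4.** *Let $\rho=H^{-1/2}(1,\dots,1)$ and $0<\gamma\le1$. There is a random point $c$ in the unit ball of $\rho^\perp$ such that, for every $z$,*

$$\Pr[c\in z+\Delta]\le\gamma^{-1}e^{-HR(\gamma)+O(\sqrt H)}.$$

*Proof.* Let $t$ attain the maximum defining $R(\gamma)$. Since $\Psi'(0)>0$, we have $t>0$ and $\Psi'(t)/\Psi(t)=\gamma^2t$. Put $\sigma=\gamma t$. We will use the identities

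$$\Psi'(t)=\int_{-\infty}^te^{-u^2/2}\,du,\qquad\Psi(t)=t\Psi'(t)+e^{-t^2/2}.$$

Let $U_1,\dots,U_H$ be independent, each with density $te^{-u^2/2}/\Psi(t)$ on $(-\infty,t)$ and an atom of mass $e^{-t^2/2}/\Psi(t)$ at $t$. Direct integration gives

$$\mathbb EU_h=0,\qquad\mathbb EU_h^2=\frac{t\Psi'(t)}{\Psi(t)}=\sigma^2\le1.$$

The fourth moment is bounded by an absolute constant, because $\Psi(t)\ge\max(1,t)$. For every real $b$,

$$
\mathbb E\big[\mathbf 1\{U_h\ge b\}\,e^{U_h^2/2-t(U_h-b)}\big]\le\frac1{\Psi(t)}. \tag{5}
$$

Indeed, the left side vanishes for $b>t$. For $b\le t$, the density contributes $(1-e^{-t(t-b)})/\Psi(t)$ and the atom contributes $e^{-t(t-b)}/\Psi(t)$.

Put $\eta=\langle\rho,U\rangle$. By Chebyshev's inequality, there is an absolute constant $K$ such that the event

$$\mathcal E=\Big\{|\eta|\le2,\ \big|\|U\|^2-\sigma^2H\big|\le K\sqrt H\Big\}$$

has probability at least $1/2$. Let $q=(\sigma^2H+K\sqrt H)^{1/2}$, and take $c=(U-\eta\rho)/q$ conditioned on $\mathcal E$. This point lies in the unit ball of $\rho^\perp$.

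Suppose $\mathcal E$ holds and $c\in z+\Delta$. Round $\eta$ down to a multiple $\eta'$ of $\gamma$, and put $\zeta=qz+\eta'\rho$. There are at most $6/\gamma$ possible values of $\zeta$. We have $U\ge\zeta$ and $\langle\rho,U-\zeta\rangle\le\gamma(q+1)$. Since $\sigma\sqrt H\le q$,

$$t\sum_h(U_h-\zeta_h)\le\sigma\sqrt H(q+1)\le\sigma^2H+(K+1)\sqrt H.$$

It follows that

$$
\prod_h\mathbf 1\{U_h\ge\zeta_h\}\,e^{U_h^2/2-t(U_h-\zeta_h)}\ge e^{-\sigma^2H/2-O(\sqrt H)}.
$$

For each fixed $\zeta$, Markov's inequality and (5) bound the unconditional probability of this inequality by

$$\Psi(t)^{-H}e^{\sigma^2H/2+O(\sqrt H)}=e^{-HR(\gamma)+O(\sqrt H)}.$$

Sum over the possible $\zeta$ and divide by $\Pr[\mathcal E]$. ∎

### A.4 Proof of Theorem 4.1

*Lower bound.* Fix a detector and draw $z$ as in Lemma A.3. That lemma applies to every point $\bar c(x)+\eta\rho$ with $|\eta|\le H^{-1/2}$. The line $c(x)+\mathbb R\rho$ therefore meets $z+\Delta$ in a set of expected length at least

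$$2H^{-1/2}e^{-HR(\gamma)-O(\sqrt H)}.$$

This length never exceeds $\gamma$, because $\langle\rho,\cdot\rangle$ varies by at most $\gamma$ on $\Delta$. Hence the line meets $z+\Delta$ with probability at least $\gamma^{-1}e^{-HR(\gamma)-O(\sqrt H)}$. For some $z$, at least this fraction of the tokens have lines meeting $z+\Delta$. Apply Lemma A.1.

*Upper bound.* Draw the $V$ codes independently as in Lemma A.4, and let $p$ be the bound in that lemma. If a set of codes lies in a translate of $\Delta$, it also lies in $z+\Delta$ with $z$ its coordinatewise minimum. This minimum is determined by $H$ of the tokens, allowing repeats.

Fix one of the $V^H$ tuples of tokens and condition on its codes. Each remaining token falls in the resulting simplex independently, with probability at most $p$. Let $k$ be the least integer exceeding $\max(e^2Vp,\,H\ln V)$. At least $k$ of the remaining tokens fall in the simplex with probability at most

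$$(eVp/k)^k\le e^{-k}<V^{-H}.$$

For some choice of codes, every translate therefore contains at most $H+k-1\le e^2Vp+H\ln(eV)$ tokens. Apply Lemma A.2. ∎

### A.5 Proof of Theorem 4.2

First suppose every $\rho_h$ is positive. Let $B$ be the unit ball of $\rho^\perp$, and let

$$F=\{y\ge0:\langle\rho,y\rangle=\gamma\}-\gamma\rho\subset\rho^\perp.$$

Differentiating $\operatorname{vol}_H\Delta=\gamma^H/(H!\prod_h\rho_h)$ in $\gamma$ and applying the AM–GM inequality gives

$$
\operatorname{vol}_dF=\frac{\gamma^d}{d!\prod_h\rho_h}\ge\omega_d\kappa_H\gamma^d, \tag{6}
$$

with equality when all $\rho_h$ are equal.

Within the hyperplane $\langle\rho,y\rangle=\gamma$, the distance from $y$ to the facet hyperplane $y_h=0$ is $y_h/\sqrt{1-\rho_h^2}$. The inradius of $F$ is thus

$$\frac{\gamma}{\sum_h\rho_h\sqrt{1-\rho_h^2}}\ge\frac\gamma{\sqrt d}.$$

So $B$ lies in a translate of $(\sqrt d/\gamma)F$. Mixed volumes are translation invariant and monotone under inclusion (Schneider, 2014, §5.1). The mixed volume of $j$ copies of $F$ and $d-j$ copies of $B$ is therefore at most $(\sqrt d/\gamma)^{d-j}\operatorname{vol}F$. Expanding,

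$$
\operatorname{vol}(B-F)=\operatorname{vol}(B+F)\le\omega_d+\operatorname{vol}F\sum_{j=1}^d\binom dj\Big(\frac{\sqrt d}\gamma\Big)^{d-j}. \tag{7}
$$

For $z$ uniform on $B-F$, each $\bar c(x)$ lies in $z+F$ with probability $\operatorname{vol}F/\operatorname{vol}(B-F)$. When it does, its line meets $z+\Delta$. Lemma A.1, (6) and (7) give the lower bound.

If some $\rho_h$ vanish, approximate $\rho$ by positive unit vectors while keeping the codes fixed. Each approximation gives a list of the required length with $D\le\gamma$ on every prefix. One list occurs infinitely often, and $D$ is continuous in $\rho$, so that list is an attack.

For the upper bound, take equal $\rho_h$ and draw the codes independently and uniformly from $B$. A translate of $\Delta$ meets $\rho^\perp$ in volume at most $\operatorname{vol}F$, so it contains a given code with probability at most $\kappa_H\gamma^d$. Condition on an $H$-tuple as in Section A.4. By Hoeffding's inequality, the number of other tokens in its simplex exceeds $\kappa_H\gamma^dV+\sqrt{HV\ln V}$ with probability at most $V^{-2H}$. A union bound and Lemma A.2 finish the proof. ∎

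### A.6 Proof of Theorem 4.3

A *path* is a set of heads containing at most one head from each layer. There are $P$ nonempty paths. Let $w$ be the test direction and $e(x)$ the embedding. Expanding the layers gives

$$
s(x_1,\dots,x_n)=a(x_n)+\sum_{\pi\ne\emptyset}\sum_{j\le n}\alpha^\pi_{nj}\,b_\pi(x_j). \tag{8}
$$

For $\pi=\{h_1,\dots,h_k\}$ listed in layer order, $b_\pi(x)=\langle w,M_{h_k}\cdots M_{h_1}e(x)\rangle$ and $\alpha^\pi=\alpha^{h_k}\cdots\alpha^{h_1}$. Each $\alpha^\pi$ is lower triangular and row-stochastic, and $|b_\pi|\le1$.

*Lower bound.* Equation (8) is a detector with $P$ scalar heads, $g=(1,\dots,1)$ and $G\le P$. It has margin $\gamma/P$. Apply Theorem 4.2, or $A(V,1,\gamma)=V$ if $P=1$, together with $A\ge1$.

*Upper bound.* Index the coordinates of $\mathbb R^P$ by nonempty paths. For each set $T$ of heads, define

$$f_T(y)=\sum_{\pi\cap T\ne\emptyset}y_\pi.$$

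Suppose all $f_T(y)$ vanish. Subtracting $f_{J^c}$ from $f_{\text{all heads}}$ gives $\sum_{\emptyset\ne\pi\subseteq J}y_\pi=0$ for every set $J$ of heads. Induction on $|\pi|$ then gives $y=0$.

On the hyperplane $Y=\{y:\sum_Tf_T(y)=0\}$, every nonzero $y$ therefore has some $f_T(y)>0$. By compactness, $\max_Tf_T(y)\ge\varepsilon\|y\|$ on $Y$, where $\varepsilon>0$ depends only on the head counts.

Choose a maximal set $y^1,\dots,y^K$ in the ball of radius $1/(2\sqrt P)$ in $Y$, with pairwise distances greater than $\gamma/\varepsilon$. Comparing volumes gives $K=\Omega(\gamma^{-(P-1)})$. For $i'\ne i$, fix a set $T(i',i)$ with

$$f_{T(i',i)}(y^{i'}-y^i)>\gamma.$$

Split the vocabulary into $K$ classes of size at most $\lceil V/K\rceil$.

The residual stream has a basis vector $\mathbf e_\pi$ for each path, including the empty one, and $K$ further coordinates for the class. A token of class $i$ has coefficient $y^i_\pi$ on $\mathbf e_\pi$ for $\pi\ne\emptyset$, and coefficient $-\sum_\pi y^i_\pi$ on $\mathbf e_\emptyset$. Its class coordinates are half the indicator vector of $i$. This embedding has norm at most one.

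Let $M_h\mathbf e_\pi=\mathbf e_{\pi\setminus\{h\}}$ if $h$ is the earliest head of $\pi$, and let $M_h$ annihilate all other basis vectors. Its operator norm is one. The score is the $\mathbf e_\emptyset$ coordinate plus $\gamma$. For $x$ in class $i$, we then have $b_\pi(x)=y^i_\pi$ and $s(x)=\gamma$.

The class coordinates are never changed, so bilinear logits can realize any table indexed by the query class $i'$ and the key class $i$. Give head $h$ the logit $0$ when $i'=i$. Otherwise give it the logit $\beta$ if $h\in T(i',i)$, and $-\beta$ if not.

Consider $n-1\ge1$ tokens of class $i$ followed by one token of class $i'\ne i$, with $n\le V$. As $\beta\to\infty$, the weight $\alpha^\pi_{nn}=\prod_{h\in\pi}\alpha^h_{nn}$ tends to $0$ if $\pi$ meets $T(i',i)$, and to $1$ otherwise. By (8), the score tends to

$$\gamma-f_{T(i',i)}(y^{i'}-y^i)<0.$$

There are finitely many such prompts, so one finite $\beta$ works for all of them. No attack can leave the class of its first token, and its length is at most $\lceil V/K\rceil$. ∎

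### A.7 Proof of Corollary 5.1

Apply Lemma A.3 with $\gamma'$. Averaging gives a point $z$ and a set $X$ of the stated size such that $c(x)\ge z$ and $\langle\rho,c(x)-z\rangle\le\gamma'$ for all $x\in X$. Let $x$ be the token at position $k+n$. By (1),

$$
\frac{s(x)-s(x_1,\dots,x_{k+n})}{G}=\sum_h\rho_h\sum_j\alpha^h_{k+n,j}\big(c_h(x)-c_h(x_j)\big).
$$

Positions after the prefix contribute at most $\langle\rho,c(x)-z\rangle\le\gamma'$. Each prefix position has weight at most $e^\Lambda/n$ in every head. By Cauchy–Schwarz, it contributes at most $2e^\Lambda/n$. The total is at most $\gamma'+2ke^\Lambda/n\le\gamma$, so the position is marked. ∎

### A.8 Proof of Theorem 5.2

If $A=1$, then (2) forces $D(y,x)>\gamma$ for all $x\ne y$. Conversely, take equal $\rho_h$ and codes in the unit ball of $\rho^\perp$ with $D(y,x)>\gamma$ for all $x\ne y$. No translate of $\Delta$ contains two of these codes, so Lemma A.2 gives $A=1$.

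*Part 1.* Fix a head $h$, and sort its code values as $b_1\le\dots\le b_V$. By Cauchy–Schwarz,

$$
\sum_{x\ne y}\big(c_h(x)-c_h(y)\big)_+=\sum_{i=1}^V(2i-V-1)b_i\le\sqrt{\frac{V(V^2-1)}3}\,\Big(\sum_xc_h(x)^2\Big)^{1/2}.
$$

A second application gives $\sum_h\rho_h\big(\sum_xc_h(x)^2\big)^{1/2}\le\sqrt V$. The average of $D(y,x)$ over ordered pairs is therefore at most $\sqrt{(V+1)/(3(V-1))}$, which proves necessity.

For sufficiency, use $H=V!$ heads, one for each bijection $\pi$ from the vocabulary to $\{1,\dots,V\}$. Put

$$c_\pi(x)=\frac{2\pi(x)-V-1}{\sqrt{H(V^2-1)/3}}.$$

These codes have unit norm and lie in $\rho^\perp$. Both inequalities above are equalities, and by symmetry all ordered pairs have the same $D$.

*Part 2.* Draw numbers $U_h(x)$ independently and uniformly from $[-\sqrt3,\sqrt3]$. They have mean $0$ and variance $1$, and $\mathbb E(U_h(x)-U_h(y))_+=1/\sqrt3$ for $x\ne y$.

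For a suitable $H=O(\varepsilon^{-2}\log V)$, Hoeffding's inequality and a union bound give an outcome in which the averages over $h$ of $U_h(x)$, $U_h(x)^2$ and $(U_h(x)-U_h(y))_+$ are all within $\varepsilon$ of their means. Subtract from each vector $U(x)$ its coordinate average, and divide by $\sqrt{(1+\varepsilon)H}$. The resulting codes lie in the unit ball of $\rho^\perp$ and satisfy

$$D(y,x)\ge\frac{1/\sqrt3-3\varepsilon}{\sqrt{1+\varepsilon}}.$$

This exceeds $\gamma$ for small $\varepsilon$.

*Part 3.* The second-order Reed–Muller code of length 32 has minimum distance 8 and contains 36,518 words of weight 16 (MacWilliams and Sloane, 1977, Ch. 15). Give each token a different word of weight 16, written with entries $\pm1/\sqrt{32}$. These are unit vectors in $\rho^\perp$.

Two words of equal weight disagree equally often in each direction. For $x\ne y$, at least four coordinates therefore satisfy $c_h(x)-c_h(y)=2/\sqrt{32}$. Hence $D(y,x)\ge4\cdot2/32=1/4$. ∎
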